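# Sharp Isoperimetric and Log-Sobolev Inequalities along Noisy Gradient Methods for Non-Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Luo and Qiao (2020) proved that $\ell_2$-regularized Langevin dynamics with a bounded, Lipschitz objective satisfies a Log-Sobolev inequality at every time, provided that it starts from one particular Gaussian. We ask what survives when the initialization is changed. Their bound does not: for every other initial variance, a fixed bound on the objective is compatible with an arbitrarily large Log-Sobolev constant. The Lipschitz condition alone, however, gives a stronger type of inequality. Let $\kappa$ be the normalized Lipschitz constant. From any deterministic start, in every dimension and at every time, the parameter distribution satisfies the Gaussian isoperimetric inequality with constant $e^{-\kappa^2/2}/(2\Phi(\kappa))$, and this constant is optimal. The worst Log-Sobolev constant is $e^{\kappa^2/2}$ up to a polynomial factor. The proofs rest on an exact reduction to dimension one. They use no smoothness, reversibility or Markov property, so they cover discrete steps, mini-batches and clipped gradients. As an application, we obtain an $O(1/n)$ generalization bound for discrete gradient Langevin dynamics that depends on neither the dimension nor the number of steps.

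## 1 Introduction

Noisy gradient descent with weight decay is a basic model of non-convex training. For a dataset $S$ of size $n$, it is run on $F_0(w,S)+\frac\lambda2\|w\|^2$, where $F_0$ is an average of possibly non-convex objectives. The continuous Langevin dynamics at inverse temperature $\beta$ is

$$dW_t=-\big(\nabla F_0(W_t,S)+\lambda W_t\big)\,dt+\sqrt{2/\beta}\,dB_t. \tag{CLD}$$

Its discrete counterpart, with step size $0<\eta<1/\lambda$ and standard Gaussian vectors $\xi_k$, is

$$W_{k+1}=(1-\eta\lambda)W_k-\eta g_k+\sqrt{2\eta/\beta}\,\xi_k. \tag{1}$$

It is called GLD when $g_k$ is the full gradient, and SGLD when $g_k$ is a mini-batch gradient.

Stability bounds for these methods usually grow with the training time. Li, Luo and Qiao (2020, Lemma 16) stop this growth with a Log-Sobolev inequality (LSI) for the law of $W_t$ itself. They assume that $F_0$ is $C$-bounded and $L$-Lipschitz, and obtain the constant $e^{8\beta C}/(\lambda\beta)$. The initial law must be $\mathcal N(0,(\lambda\beta)^{-1}I_d)$, which we call the *matched* initialization. A footnote to their proof points out that no such inequality can hold for every initial law.

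Initial weights are rarely drawn with exactly this variance. In high dimension, Gaussians with different variances are nearly singular, so a comparison of densities says little about them. This raises the question that we study. *Is the inequality a property of the dynamics, or of the matched initialization?*

### 1.1 Related Work

Monmarché, Ren and Wang (2024) prove time-uniform LSIs for diffusions, at high temperature or under conditions on derivatives of a perturbation of the drift. Monmarché and Wang (2023) treat non-reversible steady states. The recent preprint arXiv:2612.47142 obtains dimension-free uniform inequalities without global dissipativity. Its constants are exponential in a barrier parameter, with an exponent that does not match the lower bound. Our hypothesis is of a different kind, since it restricts only the size of the perturbation. Time-independent generalization bounds were given by Futami and Fujisawa (2023) and Dadi and Cevher (2025) for smooth dissipative objectives. Harel et al. (2025) prove a bound of order $\sqrt{\beta/n}$. It contains the KL-divergence from the initial law to the matched one, which is infinite for a deterministic start.

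Two static cases of our problem are classical. The first is a Lipschitz perturbation of a Gaussian potential (Aida and Shigekawa, 1994). There the transport map of Brigati and Pedrotti (2024) gives the LSI constant $e^{\kappa^2+4\kappa}$. The second is a Gaussian convolved with a compactly supported measure (Bardet et al., 2018; Chen, Chewi and Niles-Weed, 2021). Our results apply to both.

Our reduction builds on the semigroup and martingale proofs of Gaussian isoperimetry by Bakry and Ledoux (1996) and Barthe and Maurey (2000). It is closest to the time-change argument of Eldan (2015). The new point is that a bounded adapted drift survives the time change with the same bound. In dimension one we use the two-point maximum principle, as in Andrews and Clutterbuck (2009), and the density bound of Qian and Zheng (2002). Our counterexample uses stochastic Stokes drift (Jansons and Lythe, 1998).

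### 1.2 Overview of Our Results

Put $\kappa=L\sqrt{\beta/\lambda}$, and measure lengths in units of $(\lambda\beta)^{-1/2}$. Let $\Phi$ be the standard normal distribution function.

**The optimal isoperimetric inequality.** For a deterministic start, the parameter distribution $\mu_t$ satisfies

$$\Phi^{-1}\big(\mu_t(A^r)\big)\ \ge\ \Phi^{-1}\big(\mu_t(A)\big)+c_\kappa r,\qquad c_\kappa:=\frac{e^{-\kappa^2/2}}{2\Phi(\kappa)}, \tag{2}$$

where $A^r$ is the $r$-neighborhood of $A$ (Theorem 7). We note three features.

1. The constant is free of $d$, $t$ and $C$, and it cannot be improved. For $\kappa=0$ it is the constant of the Gaussian isoperimetric inequality.
2. The gradient may be replaced by any bounded vector computed from the past.
3. A random start is allowed whenever its law satisfies a Gaussian isoperimetric inequality. The case $t=0$ shows that this condition is necessary.

**The optimal Log-Sobolev exponent and generalization.** Inequality (2) implies an LSI with constant $4e^{\kappa^2}$. A further argument halves the exponent to $\kappa^2/2$, which is optimal (Theorem 9). For GLD this gives a time-uniform $O(1/n)$ generalization bound with no additive discretization error (Theorem 11).

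**Boundedness suffices only at the matched variance.** Fix any $C>0$ and any other initial variance. In high dimension there are $C$-bounded objectives for which the LSI constant at time one is $e^{\Omega(\kappa^2)}$ (Theorem 12).

## 2 Preliminaries

**Notations.** We write $\varphi=\Phi'$, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. For a Borel set $A$, let $A^r=\{x:\operatorname{dist}(x,A)<r\}$ and $\mu^+(A)=\liminf_{r\downarrow0}(\mu(A^r)-\mu(A))/r$. The letter $K$ denotes a universal constant that may change between occurrences. Test functions are smooth and bounded with bounded gradient. For measures with a density, the inequalities below extend to bounded Lipschitz functions. Filtrations satisfy the usual conditions, and drifts are progressively measurable.

**Definition 1.** A probability measure $\mu$ satisfies $\mathrm{GI}(c)$ if $\Phi^{-1}(\mu(A^r))\ge\Phi^{-1}(\mu(A))+cr$ for all $A$ and $r>0$. It satisfies $\mathrm{LS}(\alpha)$ if $\operatorname{Ent}_\mu(f^2)\le2\alpha\,\mathcal E_\mu(f)$ for all $f$, where $\mathcal E_\mu(f)=\int\|\nabla f\|^2d\mu$.

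**Lemma 2 (Known facts).**

- (a) The image of $\gamma$ under a $\sigma$-Lipschitz map satisfies $\mathrm{GI}(1/\sigma)$.
- (b) $\mathrm{GI}(c)$ implies $\mathrm{LS}(c^{-2})$, and $\mathrm{LS}(\alpha)$ implies $\operatorname{Var}_\mu f\le\alpha\,\mathcal E_\mu(f)$.
- (c) (Rothaus) With $\bar f=f-\int f\,d\mu$, we have $\operatorname{Ent}_\mu(f^2)\le\operatorname{Ent}_\mu(\bar f^2)+2\operatorname{Var}_\mu f$.
- (d) (Nelson) For $0<\varrho<1$, the operator $f\mapsto\mathbb E f(\varrho\,\cdot+\sqrt{1-\varrho^2}\,\xi)$, $\xi\sim\gamma$, is a contraction from $L^{1+\varrho}(\gamma)$ to $L^{1+1/\varrho}(\gamma)$.
- (e) $\int\|\nabla f\|\,d\mu\ge\int_{\mathbb R}\mu^+(\{f>t\})\,dt$.
- (f) If $\nu$ satisfies $\mathrm{LS}(\alpha)$, then $\mathrm{KL}(\mu*\mathcal N(0,tI),\nu*\mathcal N(0,tI))\le(1+t/\alpha)^{-1}\mathrm{KL}(\mu,\nu)$.

See Bakry and Ledoux (1996), Barthe and Maurey (2000) and Bakry, Gentil and Ledoux (2014) for (a)–(d), Bobkov and Houdré (1997) for (e), and Chen et al. (2022) for (f).

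**Normalization.** We study the process

$$dZ_t=(-Z_t+u_t)\,dt+\sqrt2\,dB_t,\qquad\|u_t\|\le\kappa, \tag{3}$$

where $u$ is adapted to any filtration in which $B$ is a Brownian motion.

For CLD, take $Z_t=\sqrt{\lambda\beta}\,W_{t/\lambda}$. The iteration (1) with $\|g_k\|\le L$ is also an exact instance. Put $e^{-h}=1-\eta\lambda$ and $\sigma_\infty^{-2}=\lambda\beta(1-\eta\lambda/2)$, and let $u_t=-g_k/(\lambda\sigma_\infty)$ on $[kh,(k+1)h)$. Then $(W_k)$ has the law of $(\sigma_\infty Z_{kh})$.

**Definition 3.** Let $\ell\ge0$ be bounded and non-increasing on $[0,T]$. An *$\ell$-process* is a process $X_s=X_0+B_s+\int_0^sv_r\,dr$ with $v$ adapted and $\|v_s\|\le\ell(s)$. We write $\mathcal M_d(\kappa)$ for the set of laws of $X_1\in\mathbb R^d$ when $X_0=0$ and $\ell\equiv\kappa$.

The substitution

$$Z_t=e^{-t}X_{e^{2t}-1} \tag{4}$$

identifies solutions of (3) with $\ell$-processes for $\ell(s)=\kappa/(2\sqrt{1+s})$.

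## 3 One-Dimensional Reduction Method

A displacement that is known early can always be carried out later. The following lemma, proved in Appendix A, makes this precise.

**Lemma 4 (Delay).** Let $V$ be adapted and right-continuous, with $V_{0-}=0$. Suppose that its total variation is at most $\int_0^T\ell$, and that its variation on $(s,T]$ is at most $\int_s^T\ell$ for every $s$. Then $V_T=\int_0^Tv_s\,ds$ for an adapted $v$ with $\|v_s\|\le\ell(s)$.

The next theorem replaces an arbitrary subset of $\mathbb R^d$ by a half-line.

**Theorem 5 (Reduction).** Let $X$ be an $\ell$-process in $\mathbb R^d$ on $[0,T]$, and suppose that $0<\Pr(X_T\in A)<1$. There are a 1-Lipschitz function $h$ and a real $\ell$-process $Y$ (in another filtration on the same space) with $Y_0=h(X_0)$, such that almost surely

$$X_T\in A\iff Y_T\le0,\qquad\operatorname{dist}(X_T,A)\le\max(Y_T,0).$$

One can take $h(x)=-\sqrt T\,\Phi^{-1}\big(\Pr(x+B_T\in A)\big)$.

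**Proof.** By Girsanov's theorem, $X-X_0$ is a Brownian motion under an equivalent measure $P$. In particular, both $A$ and its complement have positive Lebesgue measure. For $s<T$ define

$$q(s,x)=\Pr\big(x+\sqrt{T-s}\,\xi\notin A\big),\qquad\psi=\Phi^{-1}(q).$$

Among functions $0\le b\le1$ with $\mathbb Eb(\xi)=q$, the quantity $\mathbb E[b(\xi)\langle\xi,e\rangle]$ is maximized by the indicator of a half-space. Together with the heat equation, this gives

$$\|\nabla\psi\|\le(T-s)^{-1/2},\qquad\partial_s\psi+\tfrac12\Delta\psi=\tfrac12\psi\|\nabla\psi\|^2. \tag{5}$$

*A real semimartingale.* Set

$$\rho_s=T\exp\Big(-\int_0^s\|\nabla\psi(r,X_r)\|^2dr\Big),\qquad U_s=\sqrt{\rho_s}\,\psi(s,X_s),\qquad\theta_s=\sqrt{\rho_s}\,\nabla\psi(s,X_s).$$

The first part of (5) shows that $\rho_s\ge T-s$ and that $h$ is 1-Lipschitz. By the second part and Itô's formula,

$$U_s=h(X_0)+\int_0^s\langle\theta_r,dB_r+v_r\,dr\rangle,\qquad c(s):=\int_0^s\|\theta_r\|^2dr=T-\rho_s\le s. \tag{6}$$

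Hence $U_s$ has a finite limit $U_T$.

*The terminal value.* The $P$-martingale $q(s,X_s)$ converges to $\mathbf 1\{X_T\notin A\}$. So $\psi(s,X_s)$ tends to $-\infty$ if $X_T\in A$, and to $+\infty$ otherwise. Since $U_T$ is finite, $\rho_s\to0$, that is, $c(T)=T$. Moreover, $U_T\le0$ in the first case and $U_T\ge0$ in the second.

Suppose that $\operatorname{dist}(X_T,A)=r>0$. By continuity of $X$, as $s\uparrow T$,

$$1-q(s,X_s)\le\exp\Big(-\frac{r^2-o(1)}{2(T-s)}\Big). \tag{7}$$

Thus $\liminf\sqrt{T-s}\,\psi(s,X_s)\ge r$. As $\rho_s\ge T-s$, we get $U_T\ge r$.

*The time change.* Let $\tau(t)=\inf\{s:c(s)>t\}$ for $t<T$, and $\tau(T)=T$. Then $\tau(t)\ge t$. By the Dambis–Dubins–Schwarz theorem, $\tilde B_t=\int_0^{\tau(t)}\langle\theta,dB\rangle$ is a Brownian motion on $[0,T]$ in the filtration $(\mathcal F_{\tau(t)})$. The process $V_t=\int_0^{\tau(t)}\langle\theta_s,v_s\rangle\,ds$ is adapted to this filtration.

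We have $\|\theta\|\le(1+\|\theta\|^2)/2$ and $\ell(s)\le\ell(c(s))$. The variation of $V$ on $(t,T]$ is therefore at most

$$\int_{\tau(t)}^T\ell(s)\|\theta_s\|\,ds\le\frac12\int_{\tau(t)}^T\ell(s)\,ds+\frac12\int_{\tau(t)}^T\ell(c(s))\,dc(s)\le\int_t^T\ell.$$

The same computation on $[0,T]$ bounds its total variation. Lemma 4 now gives an $\ell$-process $Y$, driven by $\tilde B$ and started at $h(X_0)$, with $Y_T=U_T$. Finally, $Y_T$ has a density by Girsanov's theorem, so the event $Y_T=0$ is null. ∎

## 4 Isoperimetry and Generalization of CLD and GLD with $\ell_2$ Regularization

The extremal example is the double well $\pi_\kappa$ on $\mathbb R$, with density $\varphi(|z|-\kappa)/(2\Phi(\kappa))$. It is stationary for (3) with $u_t=\kappa\operatorname{sgn}Z_t$. For $z\ge0$ put

$$g(z)=\Phi^{-1}\big(\pi_\kappa((-\infty,z])\big)=-\Phi^{-1}\Big(\frac{\Phi(\kappa-z)}{2\Phi(\kappa)}\Big).$$

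Direct differentiation gives

$$g(0)=0,\qquad g'(0)=c_\kappa,\qquad g''-g\,g'^2+(z-\kappa)g'=0. \tag{8}$$

Also $0\le g(z)\le z$, because log-concavity of $\Phi$ gives $\Phi(\kappa-z)/\Phi(\kappa)\ge\Phi(-z)/\Phi(0)$.

The following lemma shows that no adapted drift creates a worse bottleneck than this double well. Its proof is in Appendix B.1.

**Lemma 6.** Let $Y$ solve (3) in dimension one, and let the law of $Y_0$ satisfy $\mathrm{GI}(\varepsilon)$ with $0<\varepsilon\le1$. For $t>0$ and $x<y$,

$$\Phi^{-1}\big(\Pr(Y_t\le y)\big)-\Phi^{-1}\big(\Pr(Y_t\le x)\big)\ge2\varepsilon\,g\Big(\frac{y-x}2\Big).$$

**Theorem 7.** Let $Z$ solve (3) in $\mathbb R^d$, and let the law of $Z_0$ satisfy $\mathrm{GI}(\varepsilon)$ with $0<\varepsilon\le1$. Then for every $t\ge0$, the law $\mu_t$ of $Z_t$ satisfies

$$\mathrm{GI}(\varepsilon c_\kappa),\qquad\text{and hence}\qquad\mathrm{LS}\big(4\Phi(\kappa)^2e^{\kappa^2}/\varepsilon^2\big).$$

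A deterministic start allows $\varepsilon=1$. In that case $c_\kappa$ cannot be increased, even for CLD with smooth bounded objectives in dimension one.

**Proof.** We may assume that $t>0$ and $0<\mu_t(A)<1$. By (4) and Theorem 5, there is a real solution $Y$ of (3) with

$$\mu_t(A)=\Pr(Y_t\le0),\qquad\mu_t(A^r)\ge\Pr(Y_t<r)=\Pr(Y_t\le r).$$

The law of $Y_0$ is a 1-Lipschitz image of the law of $Z_0$, so it satisfies $\mathrm{GI}(\varepsilon)$. Apply Lemma 6 on $N$ equal pieces of $[0,r]$ and add. The total gain is $2N\varepsilon g(r/2N)$, which tends to $\varepsilon c_\kappa r$.

For optimality, take smooth bounded $\kappa$-Lipschitz objectives converging pointwise to $-\kappa|z|$. For each of them, $\mu_t$ converges in total variation to the Gibbs measure, and these Gibbs measures converge in total variation to $\pi_\kappa$. The property $\mathrm{GI}(c)$ passes to such limits. Testing it on $A=(-\infty,0]$ gives $g(r)\ge cr$, so $c\le c_\kappa$. ∎

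**Remark 8 (Other regularizers).** Theorem 7 remains true if $-Z_t$ in (3) is replaced by $-\nabla R(Z_t)$, where $R$ is smooth with bounded Hessian and $\nabla^2R\succeq I$. In the proof of Theorem 5, define $P$ and $q$ through the diffusion with $u=0$. Its semigroup satisfies $\|\nabla\Phi^{-1}(P_t\mathbf 1_A)\|^2\le(e^{2t}-1)^{-1}$ (Bakry and Ledoux, 1996), which is the bound in (5) after the substitution (4). The additional drift cancels in Itô's formula, so (6) is unchanged. This drift is locally bounded, so (7) still holds. The rest of the proof does not involve $R$.

Passing from isoperimetry to the LSI loses a factor of two in the exponent. Our second main result recovers it.

**Theorem 9.** Let $\Lambda(\kappa)=K(1+\kappa)^{14}e^{\kappa^2/2}$, for a suitable universal $K$.

1. Every measure in $\mathcal M_d(\kappa)$ satisfies $\mathrm{LS}(\Lambda(\kappa))$.
2. So does $\mu_t$, for every $t$, if $Z_0\sim\mathcal N(m,\sigma^2I_d)$ with $0\le\sigma\le1$.
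3. For $\kappa\ge2$, no constant below $e^{\kappa^2/2}/(K\kappa)$ is valid in part 2, even for CLD with smooth bounded objectives in dimension one.

The proof is in Appendix B.2. It follows the conditional Gaussian median of a test function along the path. The increments of this median are controlled by applying Theorem 5 to the process with *half* of the drift.

**Remark 10 (Static measures).** Both $\mathrm{GI}(c_\kappa)$ and $\mathrm{LS}(\Lambda(\kappa))$ pass to total variation limits as $t\to\infty$. Taking $u_t=-\nabla V(Z_t)$ shows that they hold for every measure proportional to $e^{-V}\gamma$ with $V$ $\kappa$-Lipschitz. Taking $u$ random and constant in time shows that they hold for $\nu*\gamma$ whenever $\nu$ is supported in a ball of radius $\kappa$.

We now insert Theorem 9 into a discrete version of the stability argument of Li, Luo and Qiao (2020). Let $\mathrm{err}_{\rm gen}$ be the expected difference between the population loss and the training loss.

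**Theorem 11.** Suppose that the loss is bounded by $C$ in absolute value. Run (1) with $g_k=\frac1n\sum_iG(W_k,z_i)$, where $G$ is measurable and $\|G\|\le L$. Let $W_0\sim\mathcal N(m,\sigma^2I_d)$ be independent of the data, with $0\le\sigma^2\le1/(\lambda\beta)$. After any number of steps,

$$|\mathrm{err}_{\rm gen}|\le\frac{2C\kappa}{n}\sqrt{\Lambda\Big(\frac\kappa{1-\eta\lambda}\Big)}.$$

The proof is in Appendix B.3. The GLD bound of Li, Luo and Qiao (2020, Theorem 15) requires smoothness. It also contains a dimension-dependent term that grows with the number of steps and does not decrease with $n$.

For the matched initialization, their LSI constant $e^{8\beta C}$ does not involve $\kappa$ and can be much smaller than ours. Our last result shows that no other variance has this property.

**Theorem 12.** Let $\lambda=\beta=1$. For every $C>0$ there are $c,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and every $\sigma\ge0$ with $\sigma\ne1$, there are a dimension $d$ and a smooth, $C$-bounded, $\kappa$-Lipschitz $F_0$ such that CLD from $\mathcal N(0,\sigma^2I_d)$ has LSI constant at least $e^{c\kappa^2}$ at time one.

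When $\sigma\ne1$, the norm of the parameter changes almost deterministically, so it serves as a clock. A fixed objective can read this clock and act as a travelling wave, which carries mass arbitrarily far although its amplitude is small. The details are in Appendix B.4.

## 5 Future Directions

We have found the optimal time-uniform isoperimetric constant and the optimal Log-Sobolev exponent. A polynomial gap remains in Theorem 9, and we do not know whether $\pi_\kappa$ is exactly extremal for the LSI. Theorem 5 treats one set at a time, whereas this question seems to require all level sets of a function at once. We also do not know whether an LSI for the initial law, without isoperimetry, gives an LSI uniformly in time. Finally, we do not claim that the dependence on $\kappa$ in Theorem 11 is optimal.

## References

- S. Aida and I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.*, 1994.
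- B. Andrews and J. Clutterbuck. Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable. *J. Differential Equations*, 2009.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 2018.
- F. Barthe and B. Maurey. Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.*, 2000.
- S. Bobkov and C. Houdré. Isoperimetric constants for product probability measures. *Ann. Probab.*, 1997.
- G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. Preprint, 2024.
- H.-B. Chen, S. Chewi and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.
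- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- L. Dadi and V. Cevher. Generalization of noisy SGD in unbounded non-convex settings. *ICML*, 2025.
- R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.*, 2015.
- F. Futami and M. Fujisawa. Time-independent information-theoretic generalization bounds for SGLD. *NeurIPS*, 2023.
- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.
- K. Jansons and G. Lythe. Stochastic Stokes drift. *Phys. Rev. Lett.*, 1998.
- J. Li, X. Luo and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020. arXiv:1902.00621.
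- P. Monmarché, Z. Ren and S. Wang. Time-uniform log-Sobolev inequalities and applications to propagation of chaos. arXiv:2401.07966, 2024.
- P. Monmarché and S. Wang. Logarithmic Sobolev inequalities for non-equilibrium steady states. arXiv:2309.07858, 2023.
- Z. Qian and W. Zheng. Sharp bounds for transition probability densities of a class of diffusions. *C. R. Math.*, 2002.
- Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.

## A Proofs in Section 3

**Proof of Lemma 4.** Let $a(s)$ be the variation of $V$ on $[0,s]$, including the jump at zero. Let $\Gamma$ parametrize the path of $V$ by arc length, with jumps filled in by segments. Define

$$b(s)=\min\Big\{\int_0^s\ell,\ \inf_{0\le r\le s}\Big(a(r)+\int_r^s\ell\Big)\Big\}.$$

Then $b(0)=0$, $b\le a$, and $0\le b(s')-b(s)\le\int_s^{s'}\ell$ for $s\le s'$. The hypotheses give $b(T)=a(T)$.

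Since $b(s)\le a(s)$, the point $\Gamma(b(s))$ is determined by the path of $V$ up to time $s$. Thus $\Gamma\circ b$ is adapted, has speed at most $\ell$, and runs from $0$ to $V_T$. Let $v$ be its left derivative where this exists and has norm at most $\ell$, and zero elsewhere. ∎

## B Proofs in Section 4

### B.1 The One-Dimensional Comparison

**Proof of Lemma 6.** Fix $T,\delta>0$. Let $H(t,x)=\mathbb E\,\Phi(e^t(x-Y_t)/\delta)$, the distribution function of $Y_t+\delta e^{-t}\xi$ for an independent standard normal $\xi$. Put $\Psi=\Phi^{-1}(H)$, and let primes denote derivatives in $x$.

The functions $\Psi,\Psi',\Psi''$ are jointly continuous. By Itô's formula, $H$ is absolutely continuous in $t$ and $|\partial_tH-H''-xH'|\le\kappa H'$. Hence, for each $x$ and almost every $t$,

$$\big|\partial_t\Psi-\Psi''+\Psi\Psi'^2-x\Psi'\big|\le\kappa\Psi'. \tag{9}$$

The half-space bound behind (5) gives $0\le\Psi'\le e^T/\delta$ for $t\le T$. In particular, $\Psi$ grows at most linearly in $x$, uniformly for $t\le T$.

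By $\mathrm{GI}(\varepsilon)$, the monotone map from a standard normal variable to $Y_0$ is $1/\varepsilon$-Lipschitz. Lemma 2(a) in dimension two therefore gives $\Psi'(0,\cdot)\ge\varepsilon':=(\varepsilon^{-2}+\delta^2)^{-1/2}$. Put $G=\varepsilon'g$. Since $\varepsilon'\le1$, equation (8) yields

$$G''-GG'^2+(z-\kappa)G'=(\varepsilon'-\varepsilon'^3)\,g\,g'^2\ge0. \tag{10}$$

For $x\le y$ write $z=(y-x)/2$. With $E=\zeta e^{Mt}$, where $\zeta,M>0$, define

$$J(t,x,y)=\Psi(t,y)-\Psi(t,x)-2G(z)+E(1+x^2+y^2).$$

As $G(z)\le\varepsilon'z$, the function $J$ is positive at $t=0$, on the diagonal, and for large $|x|+|y|$. Suppose that it has a first zero at a time $t\in(0,T]$ and a point $x<y$. This point is a spatial minimum, so

$$\Psi'(y)=G'-2Ey,\qquad\Psi'(x)=G'+2Ex,\qquad\Psi''(y)-\Psi''(x)\ge2G''-4E.$$

The last inequality is the second derivative test in the direction $(-1,1)$.

The equation $J=0$ gives $\Psi(y)-\Psi(x)\le2G$ and $E(1+x^2+y^2)\le y-x$. Hence $E|x|,E|y|\le2$, and $0\le G'\le e^T/\delta+4$ at this point. Integrate (9) over $[t-r,t]$, divide by $r$, and let $r\downarrow0$. This gives

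$$\begin{aligned}0\ge{}&\Psi''(y)-\Psi''(x)-\Psi(y)\Psi'(y)^2+\Psi(x)\Psi'(x)^2\\&+(y-\kappa)\Psi'(y)-(x+\kappa)\Psi'(x)+ME(1+x^2+y^2).\end{aligned}$$

Replace $\Psi'(x)$ and $\Psi'(y)$ by $G'$. By the linear growth of $\Psi$ and the bounds on $\Psi'$ and $G'$, the error is $O(E(1+x^2+y^2))$. So there is $M_0$, independent of $\zeta$ and $M$, such that

$$0\ge2\big(G''-GG'^2+(z-\kappa)G'\big)+(M-M_0)E(1+x^2+y^2).$$

For $M>M_0$ this contradicts (10). Thus $J>0$ up to time $T$. Let $\zeta\downarrow0$ and then $\delta\downarrow0$. The latter limit is valid because $Y_t$ has a positive density. ∎

### B.2 The Log-Sobolev Exponent

Let $\mu\in\mathcal M_d(\kappa)$ be the law of $X_1$ under a measure $Q$. Define $P$ by

$$D:=\frac{dQ}{dP}=\exp\Big(\int_0^1\langle v,dX\rangle-\frac12\int_0^1\|v\|^2\Big).$$

Then $X$ is a Brownian motion under $P$. We work on the canonical space of $(B,\int v)$, so regular conditional laws exist. We will use the following consequence of Brownian scaling:

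$$\text{given }\mathcal F_s,\text{ the }Q\text{-law of }\frac{X_1-X_s}{\sqrt{1-s}}\text{ lies in }\mathcal M_d(\kappa\sqrt{1-s}). \tag{11}$$

**Lemma 13.** If $\mu\in\mathcal M_d(\kappa)$, $x\ge0$ and $\Phi(-x)\le\gamma(A)\le\Phi(x)$, then

$$\mu^+(A)\ge k_\kappa(x):=\int_x^\infty y\,\varphi(y+\kappa)\,dy.$$

**Proof.** We first derive the bound of Qian and Zheng (2002) for adapted drifts. Let

$$k(\tau,y)=\tau^{-1/2}\varphi(w)-\kappa\Phi(-w),\qquad w=\frac{|y|+\kappa\tau}{\sqrt\tau}.$$

Then $\partial_yk=-y\tau^{-3/2}\varphi(w)$. So $k$ is $C^2$ in $y$, $k(1,y)=k_\kappa(|y|)$, and $\partial_\tau k=\frac12\partial_y^2k-\kappa|\partial_yk|$.

Let $Y$ be a real $\ell$-process with $\ell\equiv\kappa$ and deterministic start, and let $p$ be the density of $Y_1$. For $\delta>0$, the process $k(1+\delta-s,Y_s-y)$ is a submartingale. Since $k(\delta,\cdot)$ lies below the density of $\mathcal N(0,\delta)$, letting $\delta\downarrow0$ gives $p(y)\ge k_\kappa(|y-Y_0|)$ almost everywhere.

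Apply this to the process of Theorem 5, for which $|Y_0|\le x$ and $\mu(A^r)-\mu(A)\ge\int_0^rp$. ∎

**Lemma 14.** Every $\mu\in\mathcal M_d(\kappa)$ satisfies $\operatorname{Var}_\mu f\le K(1+\kappa)^8e^{\kappa^2/2}\,\mathcal E_\mu(f)$.

**Proof.** Write $\mathcal E=\mathcal E_\mu(f)$, $h=1/(1+\kappa)$ and $\Delta=h^2/32$.

*Step 1: gaps between Gaussian quantiles.* Let $R$ be the measure obtained from $P$ by Girsanov's theorem with drift $v/2$. Then $\sqrt D\ge e^{-\kappa^2/8}\,dR/dP$.

Suppose that $\Phi(-x)\le\gamma(f>t)\le\Phi(x)$ for all $t\in(t_1,t_2)$. By the Cauchy–Schwarz inequality, Lemma 2(e) and Lemma 13,

$$\sqrt{\mathcal E}\ge\mathbb E_P\big[\sqrt D\,\|\nabla f(X_1)\|\big]\ge e^{-\kappa^2/8}\,\mathbb E_R\|\nabla f(X_1)\|\ge e^{-\kappa^2/8}k_{\kappa/2}(x)(t_2-t_1).$$

Restricting the integral to $[x,x+h]$ shows that $k_{\kappa/2}(x)\ge\frac{h^2}2\varphi(x+h+\kappa/2)$. Therefore

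$$t_2-t_1\le b(x):=K(1+\kappa)^2\exp\Big(\frac{\kappa^2}4+\frac{\kappa x}2+x^2\Big)\sqrt{\mathcal E}. \tag{12}$$

*Step 2: one increment of the median.* Let

$$m_s=\inf\{t:P(f(X_1)>t\mid\mathcal F_s)\le1/2\}.$$

The number $m_0$ is deterministic. If $t>m_0+b(x)$, then (12) forces $\gamma(f>t)<\Phi(-x)$. If this measure is zero, then $m_\Delta\le t$.

Otherwise, consider the process $U$ in (6) for $A=\{f\le t\}$. We have $U_0<-x$ and $\{m_\Delta>t\}=\{U_\Delta>0\}$. Under $Q$, the increment $U_\Delta-U_0$ is the sum of a martingale with quadratic variation at most $\Delta$ and a drift of size at most $\kappa\Delta$. The levels $t<m_0-b(x)$ are treated in the same way. Hence

$$Q\big(|m_\Delta-m_0|>b(x)\big)\le2\exp\Big(-\frac{(x-\kappa\Delta)^2}{2\Delta}\Big)\qquad(x\ge\kappa\Delta).$$

At $x=jh$ with $j\ge1$, the right side is at most $2e^{-15j^2}$. Also $b((j+1)h)^2\le b(0)^2e^{(j+1)+2(j+1)^2}$. Summing over $j$ gives

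$$\|m_\Delta-m_0\|_{L^2(Q)}\le K(1+\kappa)^2e^{\kappa^2/4}\sqrt{\mathcal E}. \tag{13}$$

*Step 3: summation.* Let $1-s_j=(1-\Delta)^j$. By (11), we may apply (13) conditionally on $\mathcal F_{s_j}$ to the function $f(X_{s_j}+\sqrt{1-s_j}\,\cdot)$. Squaring and taking expectations, we get

$$\|m_{s_{j+1}}-m_{s_j}\|_{L^2(Q)}\le(1-\Delta)^{j/2}\,K(1+\kappa)^2e^{\kappa^2/4}\sqrt{\mathcal E}.$$

Since $f$ is bounded and Lipschitz, $m_s\to f(X_1)$ in $L^2(Q)$ as $s\uparrow1$. The lemma follows from $\sum_j(1-\Delta)^{j/2}\le2/\Delta$ and $\operatorname{Var}_\mu f\le\|f(X_1)-m_0\|_{L^2(Q)}^2$. ∎

**Lemma 15.** If $\mu\in\mathcal M_d(\kappa)$ and $\int f^2d\mu=1$, then $\operatorname{Ent}_\mu(f^2)\le K\mathcal E_\mu(f)+K(1+\kappa)^6$.

**Proof.** We may assume that $\kappa\ge2$. Put $\tau=\kappa^{-2}$ and $d\nu=f(X_1)^2dQ$. For a $\sigma$-field $\mathcal H$, define $a_Q(\mathcal H)=\sqrt{2\,\mathrm{KL}(\nu|_{\mathcal H},Q|_{\mathcal H})}$, and define $a_P(\mathcal H)$ likewise.

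For $p>0$ we have $\mathbb E_QD^p\le e^{p(p+1)\kappa^2/2}$. By Jensen's inequality, the same bound holds for the density of $Q|_{\mathcal H}$ with respect to $P|_{\mathcal H}$. The Donsker–Varadhan inequality then gives $a_P^2\le(1+1/p)a_Q^2+(1+p)\kappa^2$. Optimizing over $p$, and then exchanging $P$ and $Q$, we obtain

$$|a_P(\mathcal H)-a_Q(\mathcal H)|\le\kappa. \tag{14}$$

Let $\varrho=\sqrt{1-\tau}$. Let $r_0$ and $r_1$ be the densities of $\nu$ with respect to $P$ on $\mathcal F_{1-\tau}$ and on $\sigma(X_1)$. Hölder's inequality and Lemma 2(d) give $\mathbb E_P(r_0r_1)^{1/(1+\varrho)}\le1$. By Donsker–Varadhan again,

$$a_P(\mathcal F_{1-\tau})^2+a_P(\sigma(X_1))^2\le(1+\varrho)\,a_P(\mathcal F_1)^2. \tag{15}$$

Write $a=a_Q(\mathcal F_1)=a_Q(\sigma(X_1))$, so that $a^2=2\operatorname{Ent}_\mu(f^2)$. Let $a_0=a_Q(\mathcal F_{1-\tau})\le a$. From (14), (15) and $1+\varrho\le2-\tau/2$,

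$$\frac\tau2a^2\le(a^2-a_0^2)+8\kappa a+2\kappa^2.$$

By the chain rule, $a^2-a_0^2$ is twice the expected conditional entropy of $f(X_1)^2$ given $\mathcal F_{1-\tau}$. By (11), the rescaled conditional law lies in $\mathcal M_d(1)$. By (4), every member of $\mathcal M_d(1)$ is the law of $\sqrt2Z_t$ at $e^{2t}=2$, where $Z$ solves (3) from zero with drift bound $2\sqrt2$. Theorem 7 gives it a universal LSI constant.

Hence $a^2-a_0^2\le K\tau\,\mathcal E_\mu(f)$, and so $a^2\le K\mathcal E_\mu(f)+16\kappa^3a+4\kappa^4$. The inequality $16\kappa^3a\le a^2/2+128\kappa^6$ completes the proof. ∎

**Proof of Theorem 9.** Part 1 follows from Lemmas 14, 15 and 2(c).

For part 2, let $t>0$ and use (4). Generate $Z_0-m$ by an initial Brownian stretch of length $\sigma^2$ without drift. The total length is $N=\sigma^2+e^{2t}-1\le e^{2t}$. Over the last $r$ units of time, the drift has variation at most

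$$\kappa\big(e^t-\sqrt{e^{2t}-r}\big)\le\kappa e^{-t}r.$$

By Lemma 4, we may replace it by a drift bounded by $\kappa e^{-t}$. After Brownian scaling, $Z_t=e^{-t}m+e^{-t}\sqrt N\,\tilde X$, where the law of $\tilde X$ lies in $\mathcal M_d(\kappa)$. Since $e^{-t}\sqrt N\le1$, part 1 applies.

For part 3, the limiting argument in Theorem 7 shows that any valid constant is also valid for $\pi_\kappa$. Take $f(z)=\max(-1,\min(1,\kappa z))$. Then $\operatorname{Var}_{\pi_\kappa}f\ge1/2$, while

$$\mathcal E_{\pi_\kappa}(f)\le2\kappa\,\varphi(\kappa-1/\kappa)\le K\kappa e^{-\kappa^2/2}.$$

Now apply Lemma 2(b). ∎

### B.3 Generalization of GLD

**Proof of Theorem 11.** Put $a=1-\eta\lambda$. Split the noise of step $k$ into two independent halves, each of variance $\eta/\beta$. Let $V_k$ be the parameter after the gradient step and the first half.

We first prove an LSI for $V_k$. Unroll the recursion, and list the Gaussian terms from last to first. Their variances are $\eta/\beta,\ 2a^2\eta/\beta,\ 2a^4\eta/\beta,\dots$, followed by the contribution of $W_0$. Since $\sigma^2\le\sigma_\infty^2$, their total $N$ satisfies

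$$N\le\sigma_\infty^2-\frac\eta\beta=\frac{1+a^2}{(1+a)\lambda\beta}\le\frac1{\lambda\beta}.$$

Realize these terms as consecutive stretches of one Brownian motion. The displacement $-\eta a^ig_{k-i}$ is known at the start of its stretch, and we spread it uniformly over that stretch. For every $j\ge0$,

$$1+2\sum_{i=1}^ja^{2i}\ \ge\ \sum_{i=1}^{2j+1}a^i\ \ge\ a\sum_{i=0}^ja^i.$$

So the drift has variation at most $\beta Lr/a$ over the last $r$ units of time. By Lemma 4 and scaling, $V_k$ is a translate of $\sqrt N\tilde X$, where the law of $\tilde X$ lies in $\mathcal M_d(\kappa/a)$. Thus $V_k$ satisfies $\mathrm{LS}(\alpha)$ with $\alpha=\Lambda(\kappa/a)/(\lambda\beta)$.

Now run the algorithm on two neighboring datasets, and let $D_k$ be the KL-divergence between the laws of the $k$-th iterates. At any point, the two gradients differ by at most $2L/n$. By the chain rule, the divergence after the first half of the noise is at most $D_k+2\eta\beta L^2/n^2$. Lemma 2(f), applied to the second half, gives

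$$D_{k+1}\le\frac{D_k+2\eta\beta L^2/n^2}{1+\eta/(\alpha\beta)}.$$

Since $D_0=0$, induction gives $D_k\le2\alpha\beta^2L^2/n^2$ for all $k$. By Pinsker's inequality, the algorithm is uniformly stable with parameter $2C\beta L\sqrt\alpha/n$. This parameter bounds $|\mathrm{err}_{\rm gen}|$ (Hardt, Recht and Singer, 2016). ∎

### B.4 Unmatched Initialization

**Proof of Theorem 12.** *A travelling wave.* Put

$$\varepsilon=\min\{1/8,\,C/(4\pi)\},\qquad m(z)=1+\varepsilon\cos z,\qquad\vartheta=1-\sqrt{1-\varepsilon^2}.$$

Define $V$ by $V(0)=0$ and

$$V'=\frac{m'+1-\vartheta}{m}-1. \tag{16}$$

The mean of $1/m$ over a period is $1/(1-\vartheta)$, so $V$ is smooth and $2\pi$-periodic. Moreover $|V'|\le4\varepsilon\le1/2$ and $|V|\le4\pi\varepsilon\le C$.

Let $Y_0\sim\mathcal N(0,\sigma^2)$ and

$$dY_t=\big(-Y_t-\kappa\operatorname{sgn}(Y_t)V'(z_t)\big)dt+\sqrt2\,dB_t,\qquad z_t=\kappa|Y_t|-\kappa^2t.$$

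Set $\Xi_t=|Y_t|+(\varepsilon/\kappa)\sin z_t$. Equation (16) says that $m'-mV'-m+1=\vartheta$. The formulas of Tanaka and Itô therefore give

$$d\Xi_t=\big(\kappa\vartheta-m(z_t)|Y_t|\big)dt+m(z_t)\big(\sqrt2\operatorname{sgn}(Y_t)\,dB_t+d\mathsf L_t\big),$$

where the local time $\mathsf L$ is non-decreasing.

Let $p=\kappa\vartheta/16$, $b=\kappa^2\vartheta^2/64$ and $N_t=e^{-p\Xi_t}$. Then $N_t$ is within a factor $e$ of $e^{-p|Y_t|}$. Since $0<m\le2$, the drift of $N$ is at most

$$pN_t\big(2|Y_t|-\tfrac34\kappa\vartheta\big)\le-bN_t+2p|Y_t|N_t\,\mathbf 1\{p|Y_t|>b\}\le-bN_t+4e^{-b/2}.$$

Hence $\mathbb EN_1\le7e^{-b/2}$. By Markov's inequality, there is $c>0$, depending only on $C$, such that

$$\Pr(|Y_1|\le2)\le7e^{2p+1-b/2}\le\tfrac14e^{-c\kappa^2}\qquad\text{for }\kappa\ge\kappa_0(C). \tag{17}$$

*Smoothing.* Let $\mathsf V(t,y)=V(\kappa\sqrt{y^2+\delta^2}-\kappa^2t)$, and let $Y^\delta$ be the diffusion with drift $-y-\partial_y\mathsf V(t,y)$ and the same noise level and initial law. The difference between the drifts of $Y^\delta$ and $Y$ is bounded, and it tends to zero for $y\ne0$ as $\delta\downarrow0$. By Girsanov's theorem, $Y_1^\delta\to Y_1$ in total variation. Using (17), fix $\delta$ with $\Pr(|Y_1^\delta|\le2)\le\frac13e^{-c\kappa^2}$.

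*The clock.* Since $\sigma\ne1$, the function $r(t)=1+(\sigma^2-1)e^{-2t}$ has a non-vanishing derivative. Choose a smooth, compactly supported $\chi$ with $\chi(r(t))=t$ on $[0,1]$. For $w=(y,w')\in\mathbb R\times\mathbb R^{d-1}$ define

$$F_0(w)=\mathsf V\big(\chi(\|w'\|^2/(d-1)),\,y\big).$$

This function is smooth and $C$-bounded, with $|\partial_yF_0|\le\kappa/2$. As $\chi$ has compact support, $\sup\|\nabla_{w'}F_0\|=O(d^{-1/2})$. So $F_0$ is $\kappa$-Lipschitz for large $d$.

Under CLD, the component $W'_t$ stays within $O(d^{-1/2})$ of an Ornstein–Uhlenbeck process whose coordinates are independent with variance $r(t)$. Thus $\chi(\|W'_t\|^2/(d-1))\to t$ in probability as $d\to\infty$, for each $t\in[0,1]$. The function $\partial_y\mathsf V$ is bounded and Lipschitz in both variables. Drive $Y^\delta$ and the first coordinate $W^{(1)}$ by the same noise from the same start. Grönwall's inequality then gives $\mathbb E|W_1^{(1)}-Y_1^\delta|\to0$.

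Consequently, for large $d$,

$$q:=\Pr\big(|W_1^{(1)}|\le1\big)\le\tfrac12e^{-c\kappa^2}.$$

The law of $W_1^{(1)}$ is symmetric, because $F_0$ is even in $y$. The test function $f(w)=\max(-1,\min(1,y))$ therefore has variance at least $1-q$ and energy $q$. By Lemma 2(b), the LSI constant is at least $(1-q)/q\ge e^{c\kappa^2}$. ∎
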